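# Which Admission Regions Can Be Optimal in Multidimensional Robust Queueing Control?

Claude

*Autonomous unpublished manuscript*

**Abstract:** In one-dimensional queueing and inventory control, threshold policies remain optimal when an adversary picks the event rates from a state-independent uncertainty set. We ask what replaces this structure in several dimensions. Consider admission to one station of a discounted event-based model with linear holding costs, in a network whose other stations can be drained. We prove that a finite set of states is the optimal admission region for some events and some uncertainty set if and only if each of its states is joined, by transitions inside the set, to the boundary where that station runs short of jobs. Spirals and regions with holes can therefore be uniquely optimal for two independent queues. Small uncertainty does not save thresholds: an M/M/1 queue and a rarely demanded unit of stock with suitable fares, coupled only by two scenarios whose rates differ by an arbitrarily small percentage, can produce any finite sequence of accept and reject decisions. With a finite horizon and stage-dependent uncertainty sets, every finite set of states of two queues occurs. Finally, for accept/reject control of tandem and fork–join networks with discounted linear costs, thresholds on a fractional state are optimal if the adversary observes only the past events.

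**Keywords:** robust dynamic programming; event-based dynamic programming; admission control; maximum principle; threshold policies

## 1. INTRODUCTION

The arrival and service rates of a queueing or inventory system are seldom known exactly. Robust dynamic programming lets an adversary, Nature, choose them from an uncertainty set in every state. Its foundations are due to Iyengar [13] and Nilim and El Ghaoui [17], and Grand-Clément [11] gives a recent account. For applications it matters whether the resulting policies are as simple as the nominal ones.

In one dimension the answer is largely positive. Altman [3] establishes monotone policies for flow control under worst-case service, and Jain et al. [14] study threshold control under model uncertainty. Turgay, Karaesmen and Örmeci [18] give a general result within the event-based dynamic programming (EBDP) framework of Koole [15]. They show that monotonicity and concavity, and hence thresholds, survive every state-independent uncertainty set.

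In several dimensions, the nominal theory provides monotone switching curves, as in Hajek [12], Ghoneim and Stidham [10], and Weber and Stidham [19]. Robust results concern particular models, such as the two-queue routing game of Altman [4], or fluid approximations, as in Dupuis [8]. Turgay et al. [18, Theorem 5] show that Nature preserves several multidimensional properties, including componentwise concavity, provided that every operator does. However, an accept/reject operator at one station need not preserve concavity in the coordinate of another. They leave the structure of multidimensional robust policies as an open direction.

We answer this question for finite admission regions in discounted problems with linear holding costs. Our contributions are the following.

1. We characterize these regions in every dimension and for every finite set of transitions satisfying a mild draining condition (Theorem 3). They are exactly the sets connected to the boundary of the admitting station. For a single birth–death queue, this condition is the threshold property. The construction uses auxiliary classes and an uncertainty set that depend on the region.
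2. We show that two scenarios with arbitrarily small relative difference suffice for any finite pattern of decisions along a queue (Theorem 4). Here the controlled class and the demand at the second station are rare, and the fares depend on the pattern.
3. We show that even connectivity is lost for two queues when the horizon is finite and the uncertainty sets vary by stage (Theorem 5).
4. For accept/reject control of tandem and fork–join networks, we solve the game in which Nature observes past events but not the state. Its optimal policy is a threshold rule rounded with one random number (Theorem 6).

Several of our tools come from other areas. Connectivity follows from the classical maximum principle, applied to marginal costs. Lemma 2 is a finite relative of the min–max representations of Evans [9], Kolokoltsov, and Rubinov and Singer (see Akian et al. [2]), and of Afriat's construction [1]. Representations of game operators allow different data in different states, whereas here one uncertainty set must serve all states. Theorem 6 uses the distinction between oblivious and adaptive adversaries [6] and the rounding behind the Lovász extension [16]. Bansal et al. [5] use a related equivalence between fractional and randomized policies, and Delage et al. [7] study when randomization helps under ambiguity.

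Section 2 describes the model and Section 3 proves the characterization. Section 4 illustrates it and treats small uncertainty. Section 5 considers finite horizons. Section 6 concludes and presents the randomized policy.

## 2. THE EBDP FRAMEWORK AND ITS ROBUST COUNTERPART

The state is $x\in\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$, and $e_j$ is the $j$th unit vector. A network is described by a finite set $\mathcal V\subset\mathbb Z^n\setminus\{0\}$ of *jumps*, with $e_1\in\mathcal V$. The jumps feasible at $x$ form the set $\mathcal V(x)=\{v\in\mathcal V: x+v\ge0\}$, which grows with $x$.

There are finitely many events. Event $k$ has the operator

$$T_kw(x)=\max_{(r,\pi)}\Big\{r+\sum_{v\in\mathcal V(x)\cup\{0\}}\pi(v)\,w(x+v)\Big\}.$$

The reward $r$ and the probability distribution $\pi$ range over a nonempty compact set that depends on $x$ only through $\mathcal V(x)$. This covers admission, rationing, routing, pricing, service-rate control, and uncontrolled arrivals and departures at constant rates.

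The marginal benefit of event $k$ is $B_kw=T_kw-w$. Two kinds of events have a special role.

- The *optional event* $(v,R)$ offers the jump $v$ with reward $R$. Its marginal benefit is $(R+w(x+v)-w(x))^+$ if $v\in\mathcal V(x)$, and zero otherwise.
- The *charge* costs one unit and leaves the state unchanged. Its marginal benefit is $-1$.

The admission, rationing and controlled departure operators of [18] are optional events, and the charge is a constant cost operator.

The uncertainty set $\mathcal P$ is a nonempty compact set of nonnegative rate vectors, the same in all states. Fix a discount rate $\alpha>0$ and holding costs $h\ge0$ with $h_1>0$. The robust value function solves

$$\alpha w(x)=-h\cdot x+Hw(x),\qquad Hw(x)=\min_{p\in\mathcal P}\sum_kp_kB_kw(x).\tag{1}$$

Choose $\Lambda>0$ with $\sum_kp_k\le\Lambda$ on $\mathcal P$, and put $\beta=\Lambda/(\alpha+\Lambda)$. After uniformization at rate $\Lambda$, equation (1) is the discounted form of the recursion in [18, Theorem 1].

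We call $w$ *regular* if $w+h\cdot x/\alpha$ is bounded. All norms are supremum norms.

**LEMMA 1:** Equation (1) has a unique regular solution $w$, and every regular $\hat w$ satisfies

$$\|w-\hat w\|\le\alpha^{-1}\|\alpha\hat w+h\cdot x-H\hat w\|.$$

The same holds on any set of states that is closed under feasible jumps.

**PROOF:** The map $\Phi w=(\Lambda w+Hw-h\cdot x)/(\alpha+\Lambda)$ preserves regularity. Since

$$\Lambda w+Hw=\min_{p\in\mathcal P}\Big\{\sum_kp_kT_kw+\Big(\Lambda-\sum_kp_k\Big)w\Big\},\tag{2}$$

it is a contraction with modulus $\beta$. Its fixed point satisfies $\|w-\hat w\|\le\|\hat w-\Phi\hat w\|/(1-\beta)$, which is the stated bound. □

A *class* is an optional event $(e_1,R)$. The marginal cost at station 1 and the admission region of the class are

$$D(x)=w(x)-w(x+e_1),\qquad A(R)=\{x:D(x)<R\}.$$

A model *enforces* a set $A$ for the class if the rate of the class is positive throughout $\mathcal P$, with $D<R$ on $A$ and $D>R$ off $A$. Accepting exactly on $A$ is then the only decision rule for this class that attains the optimum in (1).

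## 3. STRUCTURE OF OPTIMAL ADMISSION REGIONS

### 3.1. Rooted Sets

The *boundary* of station 1 consists of the states where one more job at that station would make a new jump feasible:

$$\partial=\{x:\mathcal V(x)\ne\mathcal V(x+e_1)\}.$$

For ordinary queues in parallel or in tandem, $\partial=\{x:x_1=0\}$.

A set $A$ is *rooted* if, for every $x\in A$, there are states $x=x^0,x^1,\dots,x^m$ in $A$ with $x^{i+1}-x^i\in\mathcal V$ and $x^m\in\partial$.

We say that the other stations *can be drained* if there is a linear function $\ell(x)=\sum_{j\ge2}\ell_jx_j$, with all $\ell_j>0$, such that

$$\text{for each }j\ge2,\text{ some }v\in\mathcal V(e_j)\text{ has }\ell(v)<0.\tag{3}$$

This holds whenever $-e_j\in\mathcal V$ for all $j\ge2$. It also holds for every open network in which jobs move one at a time: take for $\ell_j$ the least number of moves that brings a job from station $j$ to the exit or to station 1.

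### 3.2. Construction of Uncertainty Sets

Nature has the same choices in every state, but their attractiveness depends on the marginal values there. The next lemma exploits this dependence. For a function $G$ on $\mathbb N^n$, write

$$g_v(x)=\begin{cases}G(x+v)-G(x),&v\in\mathcal V(x),\\+\infty,&v\notin\mathcal V(x).\end{cases}$$

**LEMMA 2:** Let $G$ and $c\ge0$ be functions on $\mathbb N^n$ that take finitely many values, and let $\gamma>0$. Suppose that

$$c(x)>c(y)\ \Longrightarrow\ g_v(x)\ge g_v(y)+\gamma\ \text{ for some }v\in\mathcal V(y).\tag{4}$$

Let $b\in\mathbb R^n$ and $w=-b\cdot x-G$. Then there are finitely many optional events, a charge, and a polytope $\mathcal P$ for which $Hw=-c$. The total rate on $\mathcal P$ is at most $(1+|\mathcal V|/\gamma)\max c$.

**PROOF:** Let $\bar c=\max c$, and let $\bar g$ be $\gamma$ plus the largest finite value of the functions $g_v$. Put $\theta_v(x)=\min\{g_v(x),\bar g\}$.

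For each state $x$, let the vector $p^x$ give rate $c(x)$ to the charge and rate $\bar c/\gamma$ to each optional event $(v,\,b\cdot v+\theta_v(x))$, $v\in\mathcal V$. Its other rates are zero. Only finitely many events and vectors arise. Let $\mathcal P$ be the convex hull of these vectors. In state $y$,

$$\sum_kp^x_kB_kw(y)=-c(x)+\frac{\bar c}{\gamma}\sum_{v\in\mathcal V}\big(\theta_v(x)-g_v(y)\big)^+.$$

For $x=y$ this equals $-c(y)$. If $c(x)\le c(y)$, it is at least $-c(y)$. If $c(x)>c(y)$, then (4) makes one term of the sum at least $\gamma$, so the expression is at least $\bar c-c(x)\ge0\ge-c(y)$. The minimum over $\mathcal P$ is therefore $-c(y)$. □

### 3.3. The Characterization

**THEOREM 3:** Fix $n$, $\mathcal V$, $\alpha$ and $h$.

(i) In every model, $A(R)$ is rooted if $R\le h_1/\alpha$. If $R>h_1/\alpha$, then $A(R)$ is infinite and its complement is rooted.

(ii) Suppose that the other stations can be drained, and let $A_1\subseteq\dots\subseteq A_m$ be finite rooted sets. There is a model with only optional events and a charge, and with a polytope $\mathcal P$, that enforces $A_1,\dots,A_m$ for $m$ of its classes.

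Consequently, under the draining condition, a finite set is an admission region of some robust model if and only if it is rooted.

**PROOF:** (i) Put $E=h_1/\alpha-D$, which is bounded. By (1),

$$\alpha E(x)=Hw(x+e_1)-Hw(x).$$

Let $x\notin\partial$. Every event offers the same actions at $x$ and at $x+e_1$. For $v\in\mathcal V(x)$,

$$[w(x+e_1+v)-w(x+e_1)]-[w(x+v)-w(x)]=E(x+v)-E(x).$$

Hence $B_kw(x+e_1)-B_kw(x)\le\max_{v\in\mathcal V(x)}(E(x+v)-E(x))^+$ for every $k$. Using a minimizing rate vector for $x$ in both states gives

$$\alpha E(x)\le\Lambda\max_{v\in\mathcal V(x)}\big(E(x+v)-E(x)\big)^+.$$

Exchanging the two states gives the same inequality for $-E$. Thus, if $x\notin\partial$ and $E(x)\ne0$, some jump leads to a state where $E$ has the same sign and $|E|$ is larger by a factor of at least $1+\alpha/\Lambda$. Since $E$ is bounded, repeating this step leads to $\partial$.

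If $R\le h_1/\alpha$, then $E>0$ on $A(R)=\{E>h_1/\alpha-R\}$, and such a path stays in $A(R)$. If $R>h_1/\alpha$, then $E<0$ on the complement of $A(R)$, and the path stays in the complement.

Finally, $x_1$ is bounded on $\partial$, so the number of jumps needed to reach $\partial$ tends to infinity with $x_1$. The geometric growth of $|E|$ along the path then gives $E(x)\to0$ as $x_1\to\infty$. Therefore $A(R)$ is infinite when $R>h_1/\alpha$.

(ii) We prescribe the value function and then apply Lemma 2.

*Step 1: the marginal costs.* List the elements of $A_1$, then those of $A_2\setminus A_1$, and so on. Within $A_j\setminus A_{j-1}$, order them by the length of a shortest path to $\partial$ inside $A_j$. In the resulting list $u^1,u^2,\dots$, every $A_j$ is an initial segment, and every $u^i\notin\partial$ has a jump to an earlier element. Define

$$E(u^i)=2^{-i},\qquad E=0\text{ off }A_m,\qquad S(x)=\sum_{t\ge0}E(x+te_1)\in[0,1).$$

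*Step 2: separating the rows.* A *row* is a set of states that differ only in $x_1$. Condition (3) is stable under small changes of $\ell$, so we may take $\ell_2,\dots,\ell_n$ linearly independent over the rationals. Then $\ell(x)=\ell(y)$ only if $x$ and $y$ lie in the same row.

Choose $N>0$ larger than every $\ell(u^i)$, put $\psi(t)=((N-t)^+)^2$, and set

$$G(x)=J\,\psi(\ell(x))+S(x).$$

On $\mathbb N^n$, the function $\ell$ takes finitely many values below $N$. Hence $G$ takes finitely many values. We claim that, for large $J$, the inequality $\ell(x)<\min\{\ell(y),N\}$ implies

$$G(x)>G(y),\qquad g_v(x)>g_v(y)\ \text{ for all }v\in\mathcal V(y)\text{ with }\ell(v)<0.\tag{5}$$

Indeed, for $\ell(v)<0$, the functions $\psi(t)$ and $\psi(t+\ell(v))-\psi(t)$ are nonincreasing, and strictly decreasing on $t\le N$. There are only finitely many possible pairs $(\ell(x),\min\{\ell(y),N\})$. The decreases of these functions between $\ell(x)$ and $\ell(y)$ therefore have a common positive lower bound. The terms involving $S$ contribute less than 2, so a large $J$ gives (5). If $v\notin\mathcal V(x)$, the second inequality is automatic.

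*Step 3: verification of (4).* Let $G(x)>G(y)$. We seek $v\in\mathcal V(y)$ with $g_v(x)>g_v(y)$.

Since $G(x)>0$, we have $\ell(x)<N$. The first part of (5), with the two states exchanged, excludes $\ell(y)<\ell(x)$. If $\ell(y)>\ell(x)$, then $y\ge e_j$ for some $j\ge2$, and (3) and (5) provide the jump.

It remains to consider states in the same row. Then $y=x+ke_1$ with $k\ge1$, and

$$G(x)-G(y)=\sum_{t=0}^{k-1}E(x+te_1).$$

Let $u^i$ be the element of least index among the states in this sum. Then

$$x\le u^i,\qquad u^i+e_1\le y,\qquad G(x)-G(y)<2^{1-i}.$$

If $u^i\in\partial$, take $v\in\mathcal V(u^i+e_1)\setminus\mathcal V(u^i)$. This jump is feasible at $y$ and infeasible at $x$, as required.

Otherwise, take $v$ with $u^i+v=u^j$ and $j<i$. It is feasible at $y$. If it is infeasible at $x$, we are done. If it is feasible at $x$, then the segment translated by $v$ contains $u^j$, so

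$$G(x+v)-G(y+v)\ge2^{-j}\ge2^{1-i}>G(x)-G(y).$$

This says that $g_v(x)>g_v(y)$.

*Step 4: the model.* Since $G$ takes finitely many values, Step 3 gives (4) for $c=\alpha G$ and some $\gamma>0$. By Lemma 2 with $b=h/\alpha$, the function $w=-h\cdot x/\alpha-G$ solves (1) for some model. Its marginal cost is $D=h_1/\alpha-E$. Put

$$R_j=h_1/\alpha-\tfrac34\,2^{-|A_j|}.$$

Then $D<R_j$ on $A_j$ and $D>R_j$ elsewhere, with a margin of at least $2^{-|A_m|}/4$. Add the classes $(e_1,R_j)$ with a small known positive rate. Their marginal benefits are bounded, so Lemma 1 shows that the strict inequalities persist. □

**REMARK:** Multiplying $G$ by a small constant brings the reward of every optional event with jump $v$ arbitrarily close to $h\cdot v/\alpha$. With positive holding costs, arrivals then earn rewards and departures incur costs. By Lemma 1, we may also add a small constant to all rates, so that Nature cannot switch any event off.

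**REMARK:** Any rooted set agrees, on a given finite window, with a finite rooted set. To see this, keep its states in the window and one path to $\partial$ for each. Under the draining condition, every rooted set is therefore reproduced on any finite window by some robust model.

## 4. ILLUSTRATION OF THE RESULTS

### 4.1. Independent Queues

For one queue with jumps $\pm1$, the rooted sets are the initial intervals. Theorem 3(i) then recovers the threshold property of [18] for linear costs and $R\le h_1/\alpha$.

Now take two queues with jumps $\pm e_1,\pm e_2$, optional events and a charge. If $\mathcal P$ is a single point, the value function is a sum of two one-dimensional value functions. For $R\le h_1/\alpha$, admission to queue 1 follows a threshold that ignores queue 2.

For a general $\mathcal P$, a finite set is possible exactly when each of its grid components meets the axis $x_1=0$. Table 1 gives an example. The class is rejected in the empty system and accepted in state $(4,4)$.

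**Table 1.** A region enforced by a robust model of two independent queues (A: accept; the class is rejected in all other states).

| $x_2\backslash x_1$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| 4 | A | A | A | A | A |
| 3 | · | · | · | · | A |
| 2 | · | A | A | · | A |
| 1 | · | A | · | · | A |
| 0 | · | A | A | A | A |

### 4.2. Two Nearly Equal Scenarios

The polytope in Theorem 3 may be large and have many vertices. Neither feature is needed to destroy thresholds. We place two of the examples of [18] side by side. Station 1 is an M/M/1 queue with an additional class subject to admission control. Station 2 holds at most one unit of stock, with no replenishment or holding cost. This unit is rationed among fare classes, which are optional events with jump $-e_2$.

**THEOREM 4:** Fix $\alpha,h_1,\lambda,\mu,\varepsilon>0$ and a word $\omega_1,\dots,\omega_m\in\{-1,1\}$. There are a reward $R$, finitely many fare classes, an integer $S$, and a two-point set $\mathcal P=\{p,p'\}$ with the following properties.

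(i) Under $p$, the uncontrolled arrival and service rates are $\lambda$ and $\mu$. For every event, $0<p_k\le p'_k\le(1+\varepsilon)p_k$.

(ii) In state $(S+i,1)$, it is strictly optimal to accept the class $(e_1,R)$ if $\omega_i=1$, and to reject it if $\omega_i=-1$.

The proof is given in the Appendix. Nature uses one scenario while the unit is unsold and the other afterwards. The marginal queueing costs in the two regimes approach their limit at slightly different geometric rates. Far from the boundary, their distances from the limit are of different orders, and the selling decisions can shape the smaller distance.

## 5. STAGE-DEPENDENT UNCERTAINTY SETS

Consider the finite-horizon recursion of [18] with linear holding costs:

$$w_T=0,\qquad w_t(x)=w_{t+1}(x)-h\cdot x+\min_{p\in\mathcal P_t}\sum_kp_kB_kw_{t+1}(x).$$

Here $\sum_kp_k\le1$ on each $\mathcal P_t$, and the remaining probability belongs to the fictitious event.

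**THEOREM 5:** Let $n=2$ and $\mathcal V=\{\pm e_1,\pm e_2\}$. For every finite $A\subset\mathbb N^2$, there is a finite-horizon model with optional events, a charge, and polytopes $\mathcal P_t$, in which one class is strictly optimal to accept at stage 0 on $A$ and strictly optimal to reject elsewhere.

**PROOF:** Write $w_t=-(T-t)h\cdot x-G_t$. We build the stages backwards from $G=0$.

Let $c$ be the indicator of a set. Suppose that (4) holds with $\gamma=1$ for each function $G+\tau c$, $0\le\tau\le a$. Then we can pass from $G$ to $G+ac$ in $N\ge5a$ stages. In each stage we apply Lemma 2 to $(a/N)c$, and the total probability is at most $5a/N\le1$.

Take $m$ with $A\subseteq\{0,\dots,m\}^2$. Up to an additive constant, all our functions have the form

$$G(s,y)=\sum_{k\ge y}a_k+\sum_{i\ge s}E(i,y).$$

Here $a_k=0$ for $k>m$, and $E$ vanishes outside the square and takes values in $[0,m+3]$. Put $J=2(m+1)(m+3)+1$.

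First, for $k=0,\dots,m$, raise $a_k$ from 0 to $(m+1-k)J$, using the set $\{y\le k\}$. The jump $-e_2$ verifies (4). Inside the set, $g_{-e_2}$ is infinite or at least $a_{k-1}$. Outside, it is at most $a_k$.

From now on, consider two states in different rows, the lower of which has $y\le m$. The lower state has the larger $g_{-e_2}$, and the upper state has the larger $g_{e_2}$. By the choice of $J$, both gaps are at least 1. Thus (4) needs to be checked only within the row being changed. For $y=0,\dots,m$ in turn, we make two passes.

- For $k=0,\dots,m$, raise $E(k,y)$ from 0 to $m+3-k$, using the set $Z_k=\{(s,y):s\le k\}$. On $Z_k$, the function $g_{-e_1}$ is infinite or at least $m+4-k$. On the rest of the row it is at most $m+3-k$.
- For each $k\le m$ with $(k,y)\notin A$, lower $E(k,y)$ to 1, using the complement of $Z_k$ in $\mathbb N^2$. Since $E$ still vanishes in row $y+1$, we have, for $s'\le k<s$,
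$$g_{e_2}(s,y)-g_{e_2}(s',y)=\sum_{i=s'}^{s-1}E(i,y)\ge1.$$

In the end, $E\ge3$ on $A$ and $E\le1$ elsewhere. Let the function constructed be $G_1$, so that $w_1(x)-w_1(x+e_1)=(T-1)h_1-E(x)$. At stage 0, let a class with reward $(T-1)h_1-2$ arrive with positive probability. □

## 6. CONCLUSIONS AND PERSPECTIVES

For discounted problems with linear holding costs and drainable stations, connectivity to the boundary is the only restriction that robust event-based models place on a finite admission region. A general theorem on switching curves must therefore restrict the events or the uncertainty set, or change the game. We close with one such change.

### 6.1. Restoring Thresholds by Randomization

Suppose that every event is optional or a charge. Suppose also that each coordinate is raised by at most one jump and lowered by at most one jump, in both cases by one unit. Independent queues, tandem lines and fork–join networks have this property.

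In the uniformized game, event $k$ occurs with probability $p_k/\Lambda$. The payoff is

$$\mathbb E\sum_{t\ge0}\beta^{t+1}(r_t-h\cdot x_t/\Lambda),$$

where $r_t$ is the reward at step $t$. We call Nature *blind* if it chooses $p\in\mathcal P$ as a function of the sequence of past events only. The controller may randomize privately.

The *fractional model* has states $\xi\in\mathbb R_+^n$ and replaces each optional operator by

$$T_kW(\xi)=\max\{aR_k+W(\xi+av_k):0\le a\le1,\ \xi+av_k\ge0\}.\tag{6}$$

**THEOREM 6:** Under these assumptions, the fractional version of (1) has a unique regular solution $W$, and $W$ is concave. From an integer state $x$, the best payoff that the controller can guarantee against a blind Nature is $W(x)$.

It is attained as follows. Draw one uniform $U\in[0,1)$ and run the optimal fractional policy. Let $N_v$ be the cumulative fractional amount of jump $v$, and execute that jump whenever $\lfloor N_v+U\rfloor$ increases.

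**PROOF:** The contraction argument of Lemma 1 applies. The constraints in (6) are jointly convex in $(\xi,a)$, and the upper limit on $a$ is continuous in $\xi$. Hence (6) preserves concavity and continuity, and so does (2). The fixed point $W$ has both properties.

We may iterate the optimality equation, since $W$ grows at most linearly and the terminal terms vanish. This gives two facts.

- The maximizers in (6) earn at least $W(x)$ against every blind Nature.
- Against any deterministic fractional policy, a blind Nature can compute the state from the past events and choose a minimizer in (1). This holds the payoff to at most $W(x)$.

Against a blind Nature, the event sequence is independent of the controller's private randomness. Averaging a randomized integer policy over that randomness gives a feasible deterministic fractional policy. Its payoff is the same, because rewards and costs are linear. No policy can therefore guarantee more than $W(x)$.

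Now consider the rounded policy. Each count $\lfloor N_v+U\rfloor$ grows by at most one per step, and only at an event offering $v$. If $v$ raises coordinate $j$ and $v'$ lowers it, fractional feasibility gives $x_j+N_v\ge N_{v'}$, where a missing jump has count zero. Hence

$$x_j+\lfloor N_v+U\rfloor\ge\lfloor N_{v'}+U\rfloor,$$

and the rounded policy is feasible. Given the event sequence, $\lfloor N_v+U\rfloor$ has mean $N_v$. Its payoff therefore equals the fractional payoff. □

The maximizer in (6) is a threshold rule. The function $a\mapsto aR_k+W(\xi+av_k)$ is concave, so on each line parallel to $v_k$ the controller moves toward a target point, possibly at infinity, and declines the event beyond it.

### 6.2. Further Questions

Theorem 3 treats the admission decisions of one station. We have not characterized the joint decisions of several stations, the regions for routing, or the effect of strictly convex holding costs. Our negative results concern exact optimality, and the margins in the constructions can be small. It remains open how much a controller can lose by insisting on thresholds, and which rooted sets occur with a bounded number of events.

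## APPENDIX: PROOF OF THEOREM 4

By rescaling money we may assume $h_1=\alpha$. We write states as $(s,y)\in\mathbb N\times\{0,1\}$ and put $\Delta f(s)=f(s+1)-f(s)$.

### A.1. The Two Queues

Let $a=\varepsilon\min\{\lambda,\mu\}$, $\lambda'=\lambda+a$ and $\mu'=\mu+a$. Define

$$Qf(s)=\lambda[f(s+1)-f(s)]+\mu[f((s-1)^+)-f(s)].$$

Let $\theta$ be the root in $(0,1)$ of $\lambda t^2-(\alpha+\lambda+\mu)t+\mu$. Direct substitution shows that

$$u(s)=-s+\frac{\mu-\lambda}{\alpha}-\frac{\theta^{s+1}}{1-\theta}$$

solves $\alpha u=-\alpha s+Qu$.

Define $Q'$, $\theta'$ and $u'$ in the same way from $\lambda',\mu'$. The primed polynomial exceeds the unprimed one by $a(t-1)^2$, so $\theta<\theta'<1$. The function $z=u'-u$ is bounded and negative, and

$$d(s):=\Delta z(s)=(\theta')^{s+1}-\theta^{s+1}>0.$$

Since $u'$ is decreasing and concave, $Q'u'\le Qu'$.

### A.2. A Function Whose Increments Display the Word

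Put

$$\vartheta=\frac{1+\theta'}2,\qquad \delta=\frac{\alpha(1-\vartheta)}{2(\alpha+2\lambda+2\mu)},\qquad \beta_0=\frac{\lambda+\mu}{\alpha+\lambda+\mu}.$$

Choose an integer $N$ with $4\beta_0^N\le\delta/4$, and set

$$K=2\alpha\Big(m+2N+1+\frac1{1-\vartheta}\Big),\qquad \eta=\frac{\alpha\delta}{32K}.$$

For an integer $S>N$, let $b=S+m+N$, $I=\{S-N,\dots,b\}$ and $\rho=\eta\,d(b)$. Since $d(s)\sim(\theta')^{s+1}$, we can take $S$ so large that

$$d(s+1)\le\vartheta\,d(s)\ \text{ for }s\ge S-N,\qquad \theta^S\le\rho\delta/4,\qquad\rho<1.\tag{7}$$

Let $\omega(S+i)=\omega_i$ for $1\le i\le m$, and let $\omega=0$ elsewhere. With the convention $\zeta(-1)=0$, define

$$M\zeta(s)=(\alpha+\lambda+\mu)\zeta(s)-\lambda\zeta(s+1)-\mu\zeta(s-1).$$

Put

$$q(s)=\begin{cases}0,&s<S-N,\\ \alpha+\delta M\omega(s),&s\in I,\\ q(b)\,d(s)/d(b),&s>b.\end{cases}$$

On $I$ we have $|q-\alpha|\le\alpha(1-\vartheta)/2$, so consecutive values satisfy $q(s+1)>\vartheta q(s)$. By (7), the ratio $\kappa=q/d$ is zero before $I$, strictly increasing on $I$, and constant from $b$ on. Moreover, $0\le q\le2\alpha$ and $\sum_sq(s)\le K$.

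Let $\varphi(s)=\sum_{t<s}q(t)$, and let $f$ be the bounded solution of $(\alpha-Q)f=\varphi$. Then $\|f\|\le K/\alpha$. Taking differences gives $M\Delta f=q$, so $\|\Delta f\|\le2$.

The function $\chi=\Delta f-1-\delta\omega$ is bounded by 4 and satisfies $M\chi=0$ on $I$. Hence

$$|\chi(s)|\le\beta_0\max\{|\chi(s-1)|,|\chi(s+1)|\},\qquad s\in I.$$

Iterating $N$ times yields

$$|\Delta f(S+i)-1-\delta\omega_i|\le\delta/4,\qquad 1\le i\le m.\tag{8}$$

### A.3. The Model

Define

$$\sigma(t)=\sum_{i\in I}\big(\kappa(i)-\kappa(i-1)\big)\,(t-z(i))^+.$$

Then $\sigma(z(0))=0$ and $\sigma(z(s+1))-\sigma(z(s))=\kappa(s)d(s)=q(s)$. Hence $\sigma(z(s))=\varphi(s)$. The Lipschitz constant of $\sigma$ is $\kappa(b)\le2\alpha/d(b)$.

Choose $C>0$ with $\varepsilon C>\|(Q'-Q)(u+\rho f)\|$. For a small $\nu>0$, take the events in Table 2. They satisfy part (i) of the theorem.

**Table 2.** Events and scenarios.

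| Event | Reward | Rate under $p$ | Rate under $p'$ |
|---|---|---|---|
| Uncontrolled arrival | 0 | $\lambda$ | $\lambda'$ |
| Uncontrolled departure | 0 | $\mu$ | $\mu'$ |
| Class at the queue | $R=1-\rho$ | $\nu$ | $\nu$ |
| Fare class $i\in I$ | $C/\alpha-z(i)$ | $\rho(\kappa(i)-\kappa(i-1))$ | as under $p$ |
| Top fare class | $C/\nu$ | $\nu$ | $(1+\varepsilon)\nu$ |

We test (1) on the regular function

$$\hat w(s,0)=u'(s),\qquad \hat w(s,1)=u(s)+C/\alpha+\rho f(s).$$

All increments of $\hat w$ are bounded and independent of $\nu$. Uniformly in the state, the class at the queue therefore contributes $O(\nu)$ to $H\hat w$.

In row $y=0$ no sale is possible, and $Q'u'\le Qu'$. The residual in (1) is $O(\nu)$.

In row $y=1$, the top fare class contributes $C+O(\nu)$ under $p$ and $(1+\varepsilon)C+O(\nu)$ under $p'$. By the choice of $C$, Nature prefers $p$ when $\nu$ is small. The other fare classes contribute $\rho\,\sigma(z(s)-\rho f(s))$. This differs from $\rho\varphi(s)$ by at most

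$$\rho\cdot\frac{2\alpha}{d(b)}\cdot\frac{\rho K}{\alpha}=2\eta K\rho=\frac{\alpha\delta\rho}{16}.$$

By construction,

$$\alpha\hat w(s,1)=-\alpha s+Q\hat w(\cdot,1)(s)+C+\rho\varphi(s).$$

For small $\nu$, the residual in both rows is thus at most $\alpha\delta\rho/8$. Lemma 1 gives $\|w-\hat w\|\le\delta\rho/8$, so

$$\big|D(s,1)-\big(1-\theta^{s+1}-\rho\Delta f(s)\big)\big|\le\delta\rho/4.$$

Together with (7), (8) and $R=1-\rho$, this gives

$$|R-D(S+i,1)-\rho\delta\omega_i|\le\tfrac34\rho\delta,\qquad1\le i\le m.$$

Hence $R-D(S+i,1)$ is nonzero and has the sign of $\omega_i$, which proves part (ii). □
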